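# Softmax Transformers are Turing-Complete with a Corrupted Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax transformers with Chain-of-Thought (CoT) are Turing-complete when every generated token is the intended one. We show that they remain so when an adversary overwrites most of the CoT. Let there be $q\ge 2$ CoT tokens. For every error rate below $1-1/q$, CoT C-RASP with a task-independent relative positional encoding simulates every Turing machine with polynomial overhead, and CoTs of polynomial length capture exactly $\mathsf P$. For every error rate above $1-1/q$, they recognize only languages in non-uniform $\mathsf{TC}^0$. Without positional encodings, we prove Turing-completeness for unary, letter-bounded and permutation-invariant languages at every error rate below $1/2$, using two nested levels of counting. One level suffices in the absence of errors, but recognizes only decidable languages at any positive error rate.

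## 1 Introduction

Chain-of-Thought turns a transformer into a general-purpose computer. This was first proved for hard attention (Pérez et al., 2021; Merrill & Sabharwal, 2024). Jiang et al. (2025) proved it for softmax transformers that are length-generalizable in the sense of Huang et al. (2025), by simulating counter machines in the programming language C-RASP. Their aim was a Turing-completeness theorem for models that one can hope to train. Trained models make mistakes, however, and sampling adds more. *How much of a CoT has to be right for the computation to be right?*

**Does Turing-completeness survive errors?** In the simulation of Jiang et al., a counter is a linear combination of token counts. One wrong token can therefore change the answer. Other constructions also assume an exact trace. A common argument says that any constant error rate per step makes long reasoning fail with probability tending to one (cf. Dziri et al., 2023).

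Error correction is difficult in this setting. A transformer has fixed depth, so the corrupted text is its only means of carrying a sequential computation forward. The text cannot be erased, and any attempt to repair it can be corrupted too.

**Contributions.** We consider an adversary who knows the model and the input. At each step it may replace the proposed token by any token, provided that at most an $\varepsilon$ fraction of each prefix has been replaced. The prompt and the forward pass are not corrupted. We prove three results.

1. *With positional information, it suffices to beat chance.* With $q$ CoT tokens and any $\varepsilon<1-1/q$, one Relative Positional Encoding (RPE) lets CoT C-RASP simulate all Turing machines with polynomial overhead (Theorem 4.2). For example, with 101 CoT tokens, 99% of the CoT may be overwritten. The threshold $1-1/q$ is optimal unless $\mathsf P$ is contained in non-uniform $\mathsf{TC}^0$ (Proposition 4.1).

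2. *Without positional information, a majority suffices.* For any $\varepsilon<1/2$, CoT C-RASP of counting depth two recognizes every recursively enumerable letter-bounded or permutation-invariant language (Theorem 3.1). The idea is to store counters as winding numbers of the path traced by the token frequencies. The adversary can deform this path but cannot change how often it winds.

3. *One layer is not enough.* At any positive error rate, one-layer transformers without positional encodings recognize only decidable languages, under any computable encoding of the input (Proposition 3.3). This covers the unary construction of Jiang et al.

The simulation of Jiang et al. for arbitrary alphabets needs exponentially many tokens just to read its input, and they ask for a refinement in terms of complexity. The first result provides one: CoTs of polynomial length capture exactly $\mathsf P$, with or without errors.

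**Organization.** Section 2 defines the models. Section 3 treats transformers without positional encodings, and Section 4 treats RPEs. Section 5 discusses related work and open problems.

## 2 Models for CoT Transformers with Errors

### 2.1 Transformers and C-RASP

**C-RASP.** Formulas and terms of C-RASP (Yang & Chiang, 2024) over a finite vocabulary $\Omega$ are given by

$$\varphi::=Q_a\mid\neg\varphi\mid\varphi\wedge\varphi\mid t<t,\qquad t::=c\mid\#[\varphi]\mid t+t,$$

where $a\in\Omega$ and $c\in\mathbb N$. At position $j$ of a word, $Q_a$ says that the $j$th token is $a$, and $\#[\varphi]$ is the number of positions $p\le j$ that satisfy $\varphi$. We freely use the other connectives and comparisons, and integer linear combinations of terms. We write $\mathrm{pos}$ for $\#[\mathrm{true}]$ and $Q_X$ for $\bigvee_{a\in X}Q_a$. The *counting depth* of a formula is its nesting depth of $\#$.

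**Relative positional encodings.** Following Jiang et al., an RPE is any relation $\mathfrak R\subseteq\mathbb N\times\mathbb N$. C-RASP$[\mathfrak R]$ has additional terms $\#_{\mathfrak R}[\varphi]$. At position $j$, such a term counts the positions $p\le j$ that satisfy $\varphi$ and have $(p,j)\in\mathfrak R$.

### 2.2 Extensions with a corrupted Chain-of-Thought

The vocabulary $\Omega$ consists of an input alphabet $\Sigma$, a separator $\dashv$, a set $\Gamma$ of *CoT tokens*, and a token $\mathsf{acc}$. A *CoT C-RASP* $S$ is a list of rules $O_a\leftarrow\varphi$ with $a\in\Gamma\cup\{\mathsf{acc}\}$. On a word $x\in\Omega^+$, it *proposes* the token $S(x)$ of the first rule whose formula holds at the last position. If no rule applies, it proposes a fixed default token of $\Gamma$.

We use the softmax transformers (SMATs) of Jiang et al. These have causal softmax attention with logits scaled by the logarithm of the length, and feedforward layers with ReLU and Heaviside units. An RPE adds a constant bias to the logits of related positions. We need only the following fact.

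**Proposition 2.1** (Huang et al., 2025, Theorem 9; Jiang et al., 2025, proof of Proposition 2.1). *For every CoT C-RASP there is an SMAT that proposes the same token on every word. The same holds when both use an RPE $\mathfrak R$.*

**Runs.** A *prompt* for $w\in\Sigma^*$ is $w$ followed by one or more separators. Its length is denoted $t_0$. A *run* is an infinite word $x\in\Omega^\omega$ that begins with the prompt. A position $t>t_0$ is an *error* if $x_t\ne S(x_1\cdots x_{t-1})$. The run is an *$\varepsilon$-run* if, for every $t$, at most $\varepsilon t$ of its first $t$ positions are errors. We say that $S$ *accepts at time* $t\ge t_0$ if $S(x_1\cdots x_t)=\mathsf{acc}$.

**Definition 2.2.** $S$ *$\varepsilon$-robustly recognizes* $L$ if the following holds on every $\varepsilon$-run from every prompt for every word $w$.

- If $w\notin L$, then $S$ never accepts.
- If $w\in L$, then $S$ accepts at all sufficiently large times.

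It does so *in polynomial time* if, for some polynomial $f$, the second condition holds at all times $t\ge f(t_0)$. The same definitions apply to SMATs.

The adversary may write any token, including input letters and $\mathsf{acc}$. For $\varepsilon<1/2$, the answer can still be read from the text: $w\in L$ if and only if $\mathsf{acc}$ fills more than half of some prefix. For $\varepsilon\ge1/2$, the generated text alone cannot determine the answer, because alternating between the proposals for two prompts gives a continuation that is admissible for both. This is why Definition 2.2 uses the model's own proposal as the verdict.

### 2.3 Sampling and learnability

Adversarial errors subsume random ones.

**Lemma 2.3.** *Suppose that each position, conditionally on the past, is an error with probability at most $\varepsilon'<\varepsilon$. Then the run is an $\varepsilon$-run with probability at least $1-\exp(-8\varepsilon(\varepsilon-\varepsilon')t_0)$.*

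*Proof.* Let $E_t$ be the number of errors up to position $t$, and let $\mu=8(\varepsilon-\varepsilon')$. By Hoeffding's lemma, $\exp(\mu(E_t-\varepsilon(t-t_0)))$ is a nonnegative supermartingale with value $1$ at $t_0$. If $E_t>\varepsilon t$, it exceeds $\exp(\mu\varepsilon t_0)$. The maximal inequality gives the bound. ∎

This bound does not depend on the length of the computation, and extra separators make the failure probability arbitrarily small.

Our constructions are C-RASP programs, so they fall under the idealized length-generalization framework used by Jiang et al. (2025, Appendix A.4). The map to be learned is $S$ on all words, so the training data must include corrupted contexts.

## 3 Unary Case

In this section there are no positional encodings. Let $\Sigma=\{a_1,\dots,a_n\}$. A language is *letter-bounded* if it is contained in $a_1^*\cdots a_n^*$. It is *permutation-invariant* if membership depends only on the vector $\Psi(w)$ of letter counts. Unary languages have both properties. Some restriction is needed even without errors (Jiang et al., 2025, Proposition 4.1).

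**Theorem 3.1.** *Let $\varepsilon<1/2$. Every recursively enumerable language that is letter-bounded or permutation-invariant is $\varepsilon$-robustly recognized by a CoT C-RASP of counting depth two, and hence by an SMAT.*

We simulate counter machines. Such a machine has a finite set $P$ of states, an initial state $p_0$, final states $F$, and a finite set $\Delta$ of transitions. A transition $\tau$ has a source $\mathrm{src}(\tau)$, a target $\mathrm{tgt}(\tau)$, an integer vector $\mathbf u_\tau$ that is added to the counters, and a guard $\varphi_\tau$. A guard is a Boolean combination of comparisons of counters with zero.

**Lemma 3.2** (Minsky, 1961; in this form, Jiang et al., 2025, Lemma 3.5). *For every recursively enumerable $A\subseteq\mathbb N^n$, some deterministic machine with $n+3$ counters reaches $F$ from $(p_0,\mathbf x,0,0,0)$ exactly when $\mathbf x\in A$.*

By adding a fresh initial state and a non-final sink, we may assume that $p_0\notin F$ and that exactly one transition is enabled in every configuration.

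*Proof of Theorem 3.1.* First let $L$ be permutation-invariant, and take a machine for $\Psi(L)$. Fix an integer $K>1/(\frac12-\varepsilon)$. The CoT tokens are

$$\Gamma=\mathbb Z_4\times P\times(\Delta\cup\{\bot\}).$$

We call the three components *clock*, *state* and *move*. Whenever a formula inspects these components, a token outside $\Gamma$ is read as $(0,p_0,\bot)$. For a set $X$ of tokens, let $\mathrm{Maj}[X]$ be the formula $2\#[Q_X]>\mathrm{pos}$.

We repeatedly use the following fact about $\varepsilon$-runs.

> (★) If every non-error position in $(a,t]$ carries a token of $X$, and $t\ge\max(Ka,1)$, then $\mathrm{Maj}[X]$ holds at $t$.

Indeed, there are at least $t-a-\varepsilon t>t/2$ such tokens.

**The clock.** The program repeats each token until the earlier text has become negligible. To detect this, it counts the positions at which a majority was absent. For $j\in\mathbb Z_4$, define

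$$b_j=\#\big[\neg\mathrm{Maj}[\mathrm{clock}\in\{j-1,j\}]\big],$$

$$\mathrm{Ready}_j=(4K\,b_j\le\mathrm{pos}),\qquad \mathrm{Turn}_j=\mathrm{Ready}_j\wedge\neg\mathrm{Ready}_{j+1}.$$

**The counters.** Let $H$ be the set of tokens with clock $2$ or $3$. The formulas

$$\mathrm{Up}=Q_H\wedge(2\#[Q_H]=\mathrm{pos}+1),\qquad \mathrm{Down}=\neg Q_H\wedge(2\#[Q_H]=\mathrm{pos})$$

hold exactly where $\mathrm{Maj}[H]$ turns true and false, respectively. We call these positions *crossings*. For $\tau\in\Delta$, let

$$W_\tau=\#\big[\mathrm{Up}\wedge\mathrm{Maj}[\mathrm{move}=\tau]\big]-\#\big[\mathrm{Down}\wedge\mathrm{Maj}[\mathrm{move}=\tau]\big].$$

This signed count is the winding number mentioned in the introduction. Counter $i$ is represented by

$$c_i=\#\big[Q_{a_i}\wedge\#[Q_\dashv]=0\big]+\sum_{\tau\in\Delta}\mathbf u_\tau(i)\,W_\tau,$$

where the first summand is omitted for $i>n$. That summand sees only the input, so errors do not affect it.

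**The rules.** For all $\tau\in\Delta$, $p\in P$ and $j\in\{3,0\}$, we use

$$\begin{aligned}
O_{(1,\mathrm{src}(\tau),\tau)}&\leftarrow\mathrm{Turn}_1\wedge\mathrm{Maj}[\mathrm{state}=\mathrm{src}(\tau)]\wedge\varphi_\tau(c_1,\dots,c_{n+3}),\\
O_{(2,\mathrm{tgt}(\tau),\tau)}&\leftarrow\mathrm{Turn}_2\wedge\mathrm{Maj}[\mathrm{move}=\tau],\\
O_{(j,p,\bot)}&\leftarrow\mathrm{Turn}_j\wedge\mathrm{Maj}[\mathrm{state}=p].
\end{aligned}$$

These have counting depth two. We add the acceptance rule at the end of the proof.

**Correctness.** Let the machine, started on $\Psi(w)$, take transitions $\tau_1,\tau_2,\dots$ through states $p_0,p_1,\dots$. Define

$$\begin{aligned}
z_{4m}&=(0,p_m,\bot), & z_{4m+1}&=(1,p_m,\tau_{m+1}),\\
z_{4m+2}&=(2,p_{m+1},\tau_{m+1}), & z_{4m+3}&=(3,p_{m+1},\bot).
\end{aligned}$$

Fix an $\varepsilon$-run. We claim that there are times $0=t_{-1}<t_0<t_1<\cdots$, with $t_0$ the prompt length, such that for every $k\ge0$:

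- (a) every non-error position in $(t_{k-1},t_k]$ is read as $z_k$, and for $k\ge1$ all proposals for this interval equal $z_k$;
- (b) $t_k\ge2Kt_{k-1}$, and $t_k\le4K^2t_{k-1}$ if $k\ge1$;
- (c) $\mathrm{Ready}_{k+1}$ holds at $t_k$;
- (d) at $t_k$, each $W_\tau$ equals the number of $m\ge0$ with $4m+2\le k$ and $\tau_{m+1}=\tau$.

For $k=0$ this is immediate, since the whole prompt is read as $z_0$. Let $k\ge1$. Define $t_k$ as the first time $t\ge t_{k-1}$ at which $\mathrm{Ready}_{k+1}$ holds, or $\infty$ if there is none. By (★) and the hypotheses for $k-1$,

$$z_{k-1}\text{ alone has a majority at all times in }(t_{k-1}/2,\,t_{k-1}].\tag{1}$$

We show by induction on $t\in[t_{k-1},t_k)$ that $z_k$ is proposed at time $t$. Given the earlier proposals, (★) shows that

$$\{z_{k-1},z_k\}\text{ has a majority at all times in }(t_{k-1}/2,\,t].\tag{2}$$

Hence $b_k$ has not grown since $t_{k-1}$, and $\mathrm{Ready}_k$ still holds. The pairs $\{k+1,k+2\}$ and $\{k-1,k\}$ are disjoint in $\mathbb Z_4$. So (2) gives $b_{k+2}\ge t/2$, and $\mathrm{Ready}_{k+2}$ fails. Also $\mathrm{Ready}_{k+1}$ fails, because $t<t_k$. Thus $\mathrm{Turn}_k$ holds and the other three $\mathrm{Turn}$ formulas fail.

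The rules for $\mathrm{Turn}_k$ read the majority of a component on which $z_{k-1}$ and $z_k$ agree. By (2), they read it correctly. If $k=4m+1$, then neither token is in $H$, so there has been no crossing since $t_{k-1}$. By (d), the $c_i$ are then the counter values after $m$ steps, and the guards select $\tau_{m+1}$. In every case, $z_k$ is proposed. This proves (a), and extends (2) to $t=t_k$ when $t_k$ is finite.

By (1), we have $b_{k+1}\ge t_{k-1}/2$ from time $t_{k-1}$ on. Hence $t_k\ge2Kt_{k-1}$. By (★), the token $z_k$ alone has a majority from time $Kt_{k-1}$ until $t_k$. So $b_{k+1}\le Kt_{k-1}$ until $t_k$, which forces $t_k\le4K^2t_{k-1}$. This proves (b) and (c).

For (d), consider the crossings in $(t_{k-1},t_k]$ and apply (2).

- If $k$ is odd, then $z_{k-1}$ and $z_k$ are both in $H$ or both outside it. There are no crossings.
- If $k\equiv0\pmod 4$, then the move $\bot$ has a majority throughout. No crossing is counted.
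- If $k=4m+2$, then the move $\tau_{m+1}$ has a majority throughout. Moreover, $\mathrm{Maj}[H]$ is false at $t_{k-1}$ and true at $t_k$. So there is exactly one more upward than downward crossing. Thus $W_{\tau_{m+1}}$ grows by one and the other $W_\tau$ are unchanged.

This proves the claim.

**Output symbols.** Put the following rule first:

$$O_{\mathsf{acc}}\leftarrow\#\big[\mathrm{Maj}[\mathrm{state}\in F]\big]>0.$$

Once its formula holds, it holds forever. Until then, the analysis above applies. If $w\notin L$, every token with a final state is an error, so the formula never holds. If $w\in L$, some $z_k$ has a final state, and the formula holds by time $t_k$.

Finally, for a letter-bounded $L$, apply the construction to its closure under permutations. Conjoin to the acceptance rule the conditions

$$\#\big[Q_{a_i}\wedge\#[Q_{a_j}]>0\wedge\#[Q_\dashv]=0\big]=0\qquad(i<j).$$

They say that the input is sorted, and they have counting depth two. ∎

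By (b), simulating $m$ machine steps takes $2^{\Theta(m)}t_0$ tokens.

We next show that depth two is optimal. Call a next-token map *order-blind* if it depends only on the token counts and the last token. This holds for every CoT C-RASP of counting depth one, and for every one-layer transformer without positional encodings.

**Proposition 3.3.** *Let $S$ be a computable order-blind next-token map and let $\varepsilon>0$. Let the prompt be any computable function of $w$. Suppose that, on every $\varepsilon$-run, $S$ accepts at some time if and only if $w\in L$. Then $L$ is decidable.*

*Proof.* Let $d=|\Omega|$, and assume $\varepsilon\le1$. Fix an integer $M\ge d+2d/\varepsilon$ and a token $o$. We define a computable *canonical run* for each $w$. Its *checkpoints* are the times $M2^j$ with $j\ge 0$ and $(M-d)2^j\ge t_0$.

In the $d2^j$ positions ending at the checkpoint $M2^j$, the adversary first rounds every token count up to a multiple of $2^j$. This takes fewer than $d2^j$ positions. It fills the remaining ones with $o$, and their number is a multiple of $2^j$. It makes no other errors.

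Once this intervention has begun, and until the next one begins, there have been at most $2d\,2^j\le\varepsilon(M-d)2^j$ errors. So the canonical run is an $\varepsilon$-run.

At the checkpoint $M2^j$, the last token is $o$ and all counts are multiples of $2^j$. There are at most $(M+1)^d$ such count vectors. Write $w\sim w'$ if the canonical runs of $w$ and $w'$ have equal counts at a common checkpoint. From then on, they have the same tokens and proposals. Hence $\sim$ is an equivalence relation. By the pigeonhole principle at a late checkpoint, it has at most $(M+1)^d$ classes.

From each class that contains a word outside $L$, fix one such word. To decide $w$, simulate its canonical run alongside the runs of these finitely many words. Answer yes if $S$ accepts on the run of $w$. Answer no if, before that, this run has the same counts as one of the others at a common checkpoint, since it will then never accept. The first event occurs if $w\in L$, and the second occurs if $w\notin L$. ∎

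## 4 General Case

We now allow arbitrary languages and RPEs, and ask for CoTs of polynomial length. First, there is a limit on the error rate.

**Proposition 4.1.** *Suppose a CoT C-RASP$[\mathfrak R]$ with $q$ CoT tokens $\varepsilon$-robustly recognizes $L$ in polynomial time, where $\varepsilon>1-1/q$ and $\mathfrak R$ is arbitrary. Then $L$ is in non-uniform $\mathsf{TC}^0$.*

*Proof.* After the prompt $w\dashv$, write independent uniform tokens of $\Gamma$ until $S$ first accepts, and make no errors afterwards. Each position is an error with conditional probability at most $1-1/q$. By Lemma 2.3, this is an $\varepsilon$-run with probability $1-e^{-\Omega(|w|)}$.

With at least that probability, $w\in L$ is therefore equivalent to $S$ accepting on some prefix of a random continuation of polynomial length. Threshold circuits of constant depth and polynomial size can evaluate a fixed C-RASP$[\mathfrak R]$ formula at all these positions. Take the majority of $O(|w|)$ independent trials, and fix random choices that work for all inputs of the given length. ∎

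Every smaller error rate can be tolerated.

**Theorem 4.2.** *Fix an alphabet $\Sigma$, an integer $q\ge2$, and $\varepsilon<1-1/q$. There are an RPE $\mathfrak R$ and a constant $c$ with the following properties.*

1. *Whether $(p,j)\in\mathfrak R$ is decidable in time polynomial in $j$.*
2. *For every one-tape Turing machine, some CoT C-RASP$[\mathfrak R]$ with $q$ CoT tokens $\varepsilon$-robustly recognizes its language. Hence so does an SMAT with the RPE $\mathfrak R$.*
3. *If the machine accepts $w$ in $T$ steps, then on every $\varepsilon$-run the program accepts from time $O((t_0+T)^c)$ onwards.*

**Corollary 4.3.** *For these $q$, $\varepsilon$ and $\mathfrak R$, the languages over $\Sigma$ that are $\varepsilon$-robustly recognized in polynomial time by CoT C-RASP$[\mathfrak R]$ are exactly those in $\mathsf P$.*

The corollary follows because, by the first property, the error-free run can be simulated in polynomial time. The rest of this section proves the theorem.

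**Overview.** The CoT is divided into *epochs*. From the text of each epoch, the program extracts polynomially many *candidates* for the computation history. A history can be checked in parallel, so false candidates do no harm. In each epoch, the program tries to write a history that is one bit longer than the best one found so far.

The difficulty is to make a long string appear among the candidates, using constant depth, when little of the text survives. We use the fact that the program sees what was actually written. It repeatedly finds the candidate closest to its target and writes tuples of positions at which the two differ. Each round that is not too badly corrupted shrinks the difference by a constant factor.

Let $\Gamma=\mathbb Z_q$. Fix an integer $M$ with $\varepsilon\le1-1/q-6/M$, and let $k=16M^4$. The *surplus* of a set of positions is its fraction of non-errors minus $1/q$. We write $[i]=\{1,\dots,i\}$, identify subsets of $[i]$ with strings of $i$ bits, and write $\oplus$ for symmetric difference.

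**Encoding the computation.** Let $D$ be a self-delimiting description of the machine that lists its full transition table. List the configurations of the machine on $w$, repeating the last one forever if it halts. Pad the configuration after $s$ steps to $|w|+s+1$ cells. Encode each cell, including the state if the head is there, by a one-hot vector.

This gives an infinite bit string $h$. Each bit of $h$ is obtained from $D$, $w$ and at most three earlier cells by table lookup. The *correct length* of a string is the length of its longest common prefix with $h$.

**Layout.** After a constant number $\kappa$ of initial positions, the positions are divided as follows. The division is independent of the machine and the input.

- Epoch $i\ge1$ consists of $J_i=8M^2(1+\lfloor\log_2i\rfloor)$ *rounds*.
- A round consists of a *workspace* of $G_i$ positions, followed by $N=i^k$ *slots*.
- A slot consists of $q^{m_i}$ *channels*, indexed by $r\in\mathbb Z_q^{m_i}$.
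- A channel consists of $MG_i$ positions.

Here $m_i=O(\log(i+1))$ and the polynomial $G_i$ are nondecreasing. They and $\kappa$ are fixed below.

A *name* in epoch $i$ is either the empty name or a triple $(j,u,\theta)$, where $j\le J_i$ is a round, $u$ is a tuple over $[i]$ of length less than $k$, and $\theta\in[N]$. The triple *refers to* round $j$. A *message* is a pair of a name and a tuple in $[i]^k$. Choose $m_i$ so that messages can be written, component by component, as vectors in $\{0,1\}^{m_i}$.

**Sending one message.** To *send* $z$ in a slot, the program proposes the token $z\cdot r\bmod q$ for all positions of channel $r$. This is a Hadamard code with repetition.

To read a slot, let $g(r,a)$ be the frequency of the token $a\in\mathbb Z_q$ in channel $r$, rounded down to a multiple of $1/M$. Define

$$f_z(r,a)=\mathbf 1[z\cdot r=a]-\tfrac1q,\qquad\langle f,g\rangle=q^{-m_i}\sum_{r,a}f(r,a)\,g(r,a).$$

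The *list* of the slot is the set of messages $z$ with $\langle f_z,g\rangle\ge1/M$. The next lemma is the usual Johnson-type bound.

**Lemma 4.4.** *Every list has at most $M^2$ messages. If $z$ is sent in a slot of surplus at least $2/M$, then $z$ is on its list.*

*Proof.* We have $\langle f_z,f_{z'}\rangle=\Pr_r[(z-z')\cdot r=0]-1/q$. For $z\neq z'$ this is zero, because $z-z'$ has an entry $\pm1$. So the $f_z$ are orthogonal and have norm at most one. Since $\|g\|\le1$, Bessel's inequality gives the first claim.

For the second, the average of $g(r,z\cdot r)$ is at least the fraction of non-errors minus $1/M$. Also $\sum_ag(r,a)\le1$ for each $r$. So $\langle f_z,g\rangle$ is at least the surplus minus $1/M$. ∎

**Sending part of a set.** For a round $j$ and a tuple $u$, let $\mathrm{cnt}_j(u)$ be the number of entries, over all lists of that round, whose tuple begins with $u$. A name denotes the set

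$$Z(j,u,\theta)=\{x\in[i]:\mathrm{cnt}_j(ux)\ge\theta\}.$$

The empty name denotes $\emptyset$.

**Lemma 4.5.** *Let $\emptyset\ne E\subseteq[i]$. Suppose the tuples sent in the slots of round $j$ run cyclically through $E^k$, and at least $N/M$ slots have the sent message on their list. Then some name $a$ referring to round $j$ satisfies*

$$|E\oplus Z(a)|\le\Big(1-\frac1{8M}\Big)|E|.$$

*Proof.* Let $s=|E|$. For $1\le\ell\le k$, call $v\in[i]^\ell$ *heavy* if $\mathrm{cnt}_j(v)\ge N/(2Ms^\ell)$.

We first show that many heavy tuples lie in $E^\ell$. Consider the slots whose sent message is on their list. At most $N/(2M)$ of them carry a tuple whose prefix of length $\ell$ is not heavy. So at least $N/(2M)$ carry one whose prefix is heavy. Since $N\ge s^k$, each member of $E^k$ is sent at most $2N/s^k$ times. Hence each member of $E^\ell$ is the prefix in at most $2N/s^\ell$ slots. It follows that $E^\ell$ contains at least $s^\ell/(4M)$ heavy tuples.

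Next, let $\beta_\ell$ be the number of heavy tuples in $E^{\ell-1}\times([i]\setminus E)$. A list entry has a prefix of this form for at most one $\ell$, given by its first coordinate outside $E$. There are at most $M^2N$ list entries, so

$$\sum_{\ell=1}^k\beta_\ell\,\frac N{2Ms^\ell}\le M^2N.$$

As $k=16M^4$, some $\ell$ has $\beta_\ell\le s^\ell/(8M)$.

Fix this $\ell$, and let $\theta=\lceil N/(2Ms^\ell)\rceil$. For $u\in E^{\ell-1}$, the set $Z_u=Z(j,u,\theta)$ consists of those $x$ for which $ux$ is heavy. Therefore

$$\sum_{u\in E^{\ell-1}}\big(|Z_u\cap E|-|Z_u\setminus E|\big)\ge\frac{s^\ell}{4M}-\frac{s^\ell}{8M}=\frac{s^\ell}{8M}.$$

Some summand is at least $s/(8M)$. That summand equals $|E|-|E\oplus Z_u|$. ∎

**Sending a whole set.** We will apply Lemma 4.5 logarithmically many times. Trying all sequences of names would give superpolynomially many candidates. To avoid this, the program also sends each name that it has chosen.

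A name is *frequent* in round $j$ if it refers to an earlier round and occurs on the lists of at least $N/M$ slots of round $j$. Each round has at most $M^3$ frequent names. A *candidate after $j$ rounds* of the epoch is a set

$$Z(a_0)\oplus Z(a_1)\oplus\dots\oplus Z(a_j).\tag{3}$$

Here $a_0$ is empty or is any name referring to one of the first $j$ rounds. For $1\le j'\le j$, the name $a_{j'}$ is empty or frequent in round $j'$.

A candidate remains a candidate after further rounds. The number of expressions (3) is at most the number of names times $(M^3+1)^{J_i}$. This is polynomial in $i$.

The program acts as follows in epoch $i$. It looks at the first $i-1$ tokens of the text and the first $i-1$ bits of $D$. If these do not contain a separator and all of $D$, it proposes $0$. Otherwise it knows $w$ and $D$, and in round $j+1$ it does the following.

1. Compute the greatest correct length $\lambda_i$ of a candidate from an earlier epoch. Note that $\lambda_i<i$. If the first $\lambda_i$ bits of $h$ show an accepting state, accept from now on.
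2. Let the *target* $X\subseteq[i]$ be the first $\lambda_i+1$ bits of $h$, padded with zeros.
3. Among the expressions (3), take the first one, in a fixed order, whose value $Y$ minimizes $|X\oplus Y|$. Let $E=X\oplus Y$, and let $a_0$ be the first name in this expression.
4. Send the messages $(a_0,e)$, with $e$ running cyclically through $E^k$. If $E$ is empty, propose $0$ instead.

Until it accepts, the program proposes $0$ for all workspace positions.

**Lemma 4.6.** *Let $i>\max(t_0,|D|)$. Suppose epoch $i$ has surplus at least $5/M$, and the program has not accepted by its end. Then $\lambda_{i+1}\ge\lambda_i+1$.*

*Proof.* The epoch lies after the prompt, and the program knows $w$ and $D$ during it. Workspaces make up less than a $1/M$ fraction of the epoch, so its slots together have surplus at least $4/M$.

A surplus never exceeds one. By averaging, there are at least $J_i/M$ rounds whose slots together have surplus at least $3/M$. In each such round, at least $N/M$ slots have surplus at least $2/M$. By Lemma 4.4, these slots have the sent message on their list.

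Consider such a round, with $Y$, $E\ne\emptyset$ and $a_0$ as in step 3. The name $a_0$ is empty or is frequent in this round. It can thus be moved to the last place in (3), which frees the first place. So $Y\oplus Z(a)$ is now a candidate, where $a$ is the name from Lemma 4.5. Its distance from $X$ is at most $(1-\frac1{8M})|E|$.

The distance from $X$ to the nearest candidate starts at most at $i$ and never increases. At the end of the epoch, it is therefore at most $i\exp(-J_i/(8M^2))<1$. So $X$ is a candidate. ∎

**The relative positional encoding.** In each round, steps 1–4 are carried out by a circuit, with one gate at each position of the workspace. The RPE supplies the wires.

**Lemma 4.7.** *One can choose $\kappa$, the polynomial $G_i$, and an RPE $\mathfrak R$ with property 1 of Theorem 4.2, all independent of $D$, such that for every $D$ the program above is a CoT C-RASP$[\mathfrak R]$.*

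The proof is in Appendix A.

**Correctness.** The program accepts only if a true prefix of $h$ shows an accepting state. So it never accepts a word outside the language, however many errors occur.

Now suppose the machine accepts $w$ in $T$ steps. Then the first $\Lambda=O((t_0+T)^2)$ bits of $h$ show an accepting state. Let $L_i$ be the length of epoch $i$, and let $e_i$ be its fraction of errors. In an $\varepsilon$-run,

$$\sum_{i\le I}(e_i-\varepsilon)L_i\le\kappa\qquad\text{for all }I.$$

The weights $1/L_i$ are nonincreasing and at most one. Summation by parts therefore gives $\sum_{i\le I}(e_i-\varepsilon)\le\kappa$.

So the surpluses of the first $I$ epochs sum to at least $6I/M-\kappa$. At least $I/M-\kappa$ of these epochs then have surplus at least $5/M$. Take

$$I=M\big(\kappa+\max(t_0,|D|)+\Lambda\big).$$

Unless the program has already accepted, Lemma 4.6 applies to at least $\Lambda$ of the first $I$ epochs. Since $\lambda_i$ is nondecreasing, $\lambda_{I+1}\ge\Lambda$. The program thus accepts by the end of epoch $I+1$, and at all later times.

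Finally, $L_i=J_iG_i(1+Mi^kq^{m_i})$ is bounded by a polynomial in $i$ that does not depend on the machine. This proves Theorem 4.2. ∎

## 5 Concluding remarks

**Related work.** The closest work is Jiang et al. (2025), from which we take the model, the use of counter machines, and the notion of RPE. Merrill & Sabharwal (2024) characterize $\mathsf P$ using hard attention. For softmax attention, Kraus et al. (2026) obtain linear overhead with a growing vocabulary, Brösamle & Eckstein (2026) work at low precision, and Yin & Gao (2026) characterize $\mathsf P$ with continuous thoughts. Some of these constructions tolerate rounding. To our knowledge, none has been shown to tolerate a constant fraction of arbitrary tokens. Cundy & Ermon (2024) train models to correct themselves with a backspace token.

The telescoping sum $W_\tau$ resembles the value-change encoding of Kraus et al. There, changes are logged in tokens that must be correct, whereas here they are inferred from majorities. Proposition 3.3 is in the spirit of results deriving decidability from robustness (Asarin & Bouajjani, 2001).

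Reliable computation under noise goes back to von Neumann (1956). Section 4 draws on coding with feedback (Berlekamp, 1964), including the idea of repeatedly describing the remaining error (Ooi & Wornell, 1998). It also draws on interactive coding and its list-decoding form (Schulman, 1996; Ghaffari & Haeupler, 2014). Lemma 4.5 is a weak variant of direct-product decoding (Impagliazzo et al., 2010). List decoding in constant depth is known (Goldwasser et al., 2007); feedback allows the short self-contained protocol used here. Placing gates at token positions follows Li et al. (2024), and the connection between padding and $\mathsf{TC}^0$ is developed by Merrill & Sabharwal (2025).

**Future work.** Our results concern expressivity, and we make no claim about training by gradient descent. The exponent in Theorem 4.2 is large and grows as $\varepsilon$ approaches $1-1/q$. The RPE, like that of Jiang et al., is not a function of distance alone. It would be useful to obtain near-linear overhead with a distance-based encoding. Without positional encodings, we do not know whether exponential slowdown is necessary, or whether error rates of $1/2$ and above can be tolerated.

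## References

- E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS, 2001.
- E. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.
- M. Brösamle and S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.
- C. Cundy and S. Ermon. SequenceMatch: Imitation learning for autoregressive sequence modelling with backtracking. ICLR, 2024.
- N. Dziri et al. Faith and fate: Limits of transformers on compositionality. NeurIPS, 2023.
- M. Ghaffari and B. Haeupler. Optimal error rates for interactive coding II: Efficiency and list decoding. FOCS, 2014.
- S. Goldwasser, D. Gutfreund, A. Healy, T. Kaufman and G. Rothblum. Verifying and decoding in constant depth. STOC, 2007.
- X. Huang et al. A formal framework for understanding length generalization in transformers. ICLR, 2025.
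- R. Impagliazzo, R. Jaiswal, V. Kabanets and A. Wigderson. Uniform direct product theorems: Simplified, optimized, and derandomized. *SIAM J. Comput.*, 2010.
- H. Jiang, M. Hahn, G. Zetzsche and A. W. Lin. Softmax transformers are Turing-complete. arXiv:2511.20038, 2025.
- O. Kraus, Y. Sarrof, Y. Yao, A. Koller and M. Hahn. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800, 2026.
- Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.
- W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.
- W. Merrill and A. Sabharwal. Exact expressive power of transformers with padding. NeurIPS, 2025.
- M. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Ann. of Math.*, 1961.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
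- J. Ooi and G. Wornell. Fast iterative coding techniques for feedback channels. *IEEE Trans. Inf. Theory*, 1998.
- J. Pérez, P. Barceló and J. Marinkovic. Attention is Turing-complete. *JMLR*, 2021.
- L. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.
- A. Yang and D. Chiang. Counting like transformers: Compiling temporal counting logic into softmax transformers. COLM, 2024.
- P. Yin and X.-S. Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083, 2026.

## A Additional material on Section 4

*Proof of Lemma 4.7.*

**The circuits.** The circuit for a round of epoch $i$ has three kinds of input bits:

- indicators of the first $i-1$ tokens;
- the first $i-1$ bits of $D$, padded with zeros;
- for each channel of an earlier round (in any epoch), each $a\in\mathbb Z_q$ and each $b\in[M]$, a bit saying whether $a$ has frequency at least $b/M$ in that channel.

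The number of inputs is polynomial in $i$ and does not depend on the $G_i$. The outputs are an acceptance bit and, for each channel of the current round, its token in unary on $q-1$ bits.

All sums below have polynomially many terms of polynomial magnitude. Threshold gates can test such a sum against each possible value. Case distinctions over polynomially many values can be made in parallel. Each of the following stages therefore has constant depth and polynomial size.

1. Compute all scores $\langle f_z,g\rangle$, with denominators cleared. Obtain the lists, the numbers $\mathrm{cnt}_j(u)$, the sets $Z(a)$ and the frequent names. Rank the frequent names of each round by counting.

2. Use one subcircuit for every choice of $a_0$ and of a rank in $\{0,\dots,M^3\}$ for each round. Rank $0$ and unused ranks stand for the empty name. Each bit of (3) is a parity of selected bits. Do this for the current epoch and all earlier ones.

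3. Find $|w|$ and parse $D$. For each earlier candidate and each position in it, apply the local rule defining $h$ to the preceding bits of that candidate, with a default value on malformed cells. The indices of the required cells are hardwired for each possible $|w|$ and cell width. The correct length ends just before the first disagreement. Taking the maximum gives $\lambda_i$, a candidate attaining it, and the acceptance bit. One more application of the rule gives $X$.

4. Compute all distances $|X\oplus Y|$, select the first minimizer, and rank the elements of $E$. For each possible $s=|E|\ge 1$, the ranks to be sent in a slot are hardwired. This gives each message $z$, and hence each token $z\cdot r\bmod q$.

The depth is bounded by a constant $d$. The circuit does not depend on the machine and can be constructed in time polynomial in $i$. We may assume that it uses only negations and strict majority gates, with no repeated wires. Indeed, gates of fan-in zero supply constants, and gates of fan-in one supply copies.

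Choose $G_i$ to be a fixed power of $i+1$ that exceeds the number of gates, including input gates. Place the gates in topological order in the workspace of the round, leaving its last position free.

**The relation.** Each position receives a *type*, and possibly *wires* from earlier positions greater than $\kappa$. Write $\#'[\varphi]$ for $\#_{\mathfrak R}[\varphi\wedge\mathrm{pos}>\kappa]$. This term will count along the wires. Input gates have the following types.

| Type | Wires from | Value |
|---|---|---|
| frequency $(a,b)$, for $a\in\Omega$, $b\in[M]$ | a channel or a single position | $M\,\#'[Q_a]\ge b\,\#'[\mathrm{true}]$ |
| early token $(a,p)$, for $a\in\Omega$, $p\le\kappa$ | none | $\#[Q_a\wedge\mathrm{pos}=p]>0$ |
| description | position $\kappa+p$, to read bit $p$ | $\#'\big[\bigvee_{p':D_{p'}=1}\mathrm{pos}=\kappa+p'\big]>0$ |

The other gates have type *majority* or *negation*, and are wired to their arguments. The acceptance bit is a majority gate with a separate type *halt*. A position that immediately precedes a channel position has type *emit*, and is wired to the $q-1$ outputs for that channel. All remaining positions have type *idle*.

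There are $|\Omega|\kappa+O(1)$ types. For large enough $\kappa$, we can therefore assign them distinct subsets of $[\kappa]$ containing $1$, with $\{1\}$ assigned to *idle*. Put $(p,j)\in\mathfrak R$ if $p$ belongs to the subset for the type of $j$, or if there is a wire from $p$ to $j$.

This relation is decidable in time polynomial in $j$. Each type is definable from the formulas $\#_{\mathfrak R}[\mathrm{pos}=p]>0$ for $p\le\kappa$.

**The program.** Define formulas $V_0,\dots,V_d$ by cases on the type. At input gates, each $V_\ell$ has the value in the table. Elsewhere, $V_0$ is false. The formula $V_{\ell+1}$ is

- $2\#'[V_\ell]>\#'[\mathrm{true}]$ at majority and halt gates;
- $\#'[V_\ell]=0$ at negation gates;
- false at positions without a gate.

By induction, $V_\ell$ is correct at all gates of depth at most $\ell$. The rules are

$$O_{\mathsf{acc}}\leftarrow\#[\mathrm{halt}\wedge V_d]>0,\qquad O_a\leftarrow\mathrm{emit}\wedge\#'[V_d]=a\quad(a=0,\dots,q-1),$$

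with default token $0$. The value of a gate does not depend on the token written at its own position, so errors in its workspace do not disturb it. Only the formula for description gates depends on the machine. ∎
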